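\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of the Sampling Error Bound\\ for Stochastic Mirror Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Wasserstein error bound of Baek and Berchuck for stochastic mirror Langevin dynamics, a subsampling algorithm for Bayesian posteriors with constrained parameters.
We prove the bound from one contraction inequality for a single step of the algorithm, applied along the stationary diffusion.
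The proof needs no full-gradient chain, no contraction of the diffusion, and no ergodicity or moment estimate for the iterates.
It gives explicit constants, doubles the stated exponential rate, and covers arbitrarily small step sizes.
For the step sizes treated in the original proof, the diffusion can be replaced by a constant, and no stochastic calculus remains.
The same inequality yields the approximate Lyapunov equation behind their variance correction.
\end{abstract}

\section{Introduction}

Sampling a Bayesian posterior is expensive when the likelihood has a large number $n$ of factors, as in a mixed model with many groups.
Stochastic gradient Langevin dynamics (SGLD) \cite{WT} lowers the cost by using a random minibatch at each step.
To handle constrained parameters, Baek and Berchuck \cite{BB} combined subsampling with the mirror Langevin algorithm \cite{ZPFP,LTVW} and called the result \emph{stochastic mirror Langevin dynamics} (SMLD).
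Their main result, Theorem 4.4 \cite{BB}, states that with step size $\epsilon$ the iterates approach the posterior exponentially fast, up to a Wasserstein error $O(\sqrt{n\epsilon})$.
Their Theorem 4.6 then describes the stationary covariance of the iterates.

Existing analyses pass through the full-gradient algorithm.
The proof in \cite{BB} compares that algorithm with an auxiliary diffusion restarted at every step, using a contraction lemma from \cite{LTVW} and a Gr\"onwall estimate.
It then bounds the effect of subsampling along the lines of \cite{BDM}, using co-coercivity, geometric ergodicity of SMLD, a second-moment bound, and a gluing of optimal couplings.
The first part assumes $\epsilon\gg n^{-2}$.
For exact gradients, a bias that vanishes with $\epsilon$ was obtained in \cite{LTVW} from five lemmas and the mean-square convergence theorem of \cite{LZT}.
Tong, Chakraborty and Pasupathy have recently extended that analysis to noisy gradients (Theorem 3.5 \cite{TCP}).
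They assume a bound on the gradient variance that is uniform in the state.
Under the assumptions of \cite{BB}, the minibatch variance can grow quadratically, so their result does not contain the theorem considered here.

Our proof uses a single comparison.
One SMLD step is a contraction in mean square, so the iterates track any adapted sequence that nearly satisfies the SMLD recursion (Lemma \ref{lem:track}).
All error terms are evaluated along that sequence, whose law we know.
We make three choices of sequence.
First, the stationary diffusion gives the main theorem in full.
Second, a constant gives an elementary proof for $\epsilon\geq n^{-2}$.
Third, a linear autoregression gives the covariance theorem.
The main theorem needs only the first choice.

The comparison principle is not new.
Lemma \ref{lem:track} is a contractive form of the stability lemma of Beyn, Isaak and Kruse (Lemma 3.5 \cite{BIK}), who work on a finite time interval and also apply it to a constant sequence.
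The separate treatment of the mean and the mean square of a local error goes back to Milstein \cite{MT}.
Evaluating local errors at stationarity is familiar for additive noise \cite{DM,DK,SZ}, and it appears for the mirror algorithm in \cite{ZPFP}, with a bias that does not vanish.
Our contribution is to show that these ideas, combined, replace all the intermediate results listed above.

Section \ref{sec:motivation} works out a Gaussian example, and Section \ref{sec:setup} defines the algorithm.
Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their limits.
Proofs are in the Appendix, where Sections \ref{sec:proof1} and \ref{sec:support} prove the main theorem.

\medskip
\noindent{\bf Notation.}
Let $[n]=\{1,\ldots,n\}$.
The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm.
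For a random vector $X$, we write $\V[X]$ for its covariance matrix and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$; for a random matrix, the Hilbert--Schmidt norm is used inside the expectation.
The set $\mathcal P_2$ of laws on $\R^d$ with finite second moment carries the distance $W_2(\mu,\mu')=\min\|X-X'\|_{L^2}$, where the minimum is over couplings of $X\sim\mu$ and $X'\sim\mu'$.
Constants in $O(\cdot)$ do not depend on $n$, $\epsilon$, the iteration number or the initial law.
The dimension, the mirror map, the prior and the constants $\alpha,L,m$ below are fixed.

\section{Motivation: Sampling a Normal Mean}
\label{sec:motivation}

An exactly solvable case shows what an error bound must contain.
Let $y_1,\ldots,y_n$ have a normal likelihood with mean $\theta$ and unit variance, and give $\theta$ a standard normal prior.
The posterior $\pi$ is normal with mean $\theta^*=n\bar y/(n+1)$ and variance $1/(n+1)$.
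If $\bar y_k$ is the average of the $k$-th minibatch and $Z_k$ is standard normal, SGLD reads
\[
\theta_{k+1}-\theta^*=\{1-(n+1)\epsilon\}(\theta_k-\theta^*)+n\epsilon(\bar y_k-\bar y)+\sqrt{2\epsilon}\,Z_k .
\]
Let $\tau^2$ be the variance of $\bar y_k$, and suppose $(n+1)\epsilon\leq1$.
The variance of $\theta_k$ converges to a limit that is at least $n^2\epsilon\tau^2/(2n+2)\geq n\epsilon\tau^2/4$.
Since $W_2$ dominates the difference of standard deviations, the law $\rho_k$ of $\theta_k$ satisfies
\begin{equation}
\label{eq:lower}
\liminf_{k\to\infty}W_2(\rho_k,\pi)\geq\tfrac12\tau\sqrt{n\epsilon}-n^{-1/2}.
\end{equation}

Thus the effective step size is $n\epsilon$, and the constant in a bound of order $\sqrt{n\epsilon}$ must depend on $\tau$.
Boundedness of $\theta^*$ does not control $\tau$: for $y_i=(-1)^ii$ and a fixed minibatch size, $|\theta^*|\leq1/2$ while $\tau$ has order $n$.
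Note also that for $\epsilon\geq n^{-2}$ the posterior is narrower than $\sqrt{n\epsilon}$, which suggests replacing it by a point mass in that range.

\section{Langevin Sampling on the Dual Space}
\label{sec:setup}

\subsection{Mirror Langevin Dynamics}

Let $\pi\propto e^{-f}$ be a probability distribution on an open convex set $\Theta\subseteq\R^d$.
Here $f=\sum_{i=0}^nf_i$, each $f_i$ is differentiable, and $f_0$ comes from the prior.

\begin{assumption}
\label{as:mirror}
The function $\phi\in C^2(\Theta)$ has a positive definite Hessian, and the mirror map $\nabla\phi:\Theta\to\R^d$ is a bijection.
\end{assumption}

Surjectivity is explicit in \cite{LTVW,TCP} and implicit in \cite{BB}, where the algorithm is otherwise undefined.
Indeed, for the barriers considered there $\nabla\phi(\Theta)$ is convex (Theorem 26.5 \cite{Roc}), and a nondegenerate Gaussian step leaves a proper convex subset of $\R^d$ with positive probability.

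On the dual space, set
\[
V_i=\nabla f_i\circ(\nabla\phi)^{-1},\qquad V=\sum_{i=0}^nV_i,\qquad A=\nabla^2\phi\circ(\nabla\phi)^{-1},
\]
and let $\nu=\nabla\phi_\#\pi$ be the image of the posterior.
We slow time by a factor $n$, writing
\[
h=n\epsilon,\qquad b=V/n,\qquad \sigma=\sqrt{2A/n}.
\]
For a standard Brownian motion $B$ in $\R^d$, the mirror Langevin diffusion is then
\begin{equation}
\label{eq:sde}
dY_t=-b(Y_t)\,dt+\sigma(Y_t)\,dB_t .
\end{equation}
Its coefficients will be Lipschitz, so it has a unique strong solution.
The only other property we use is the standard one, also used in \cite{BB,LTVW}, that $Y_0\sim\nu$ implies $Y_t\sim\nu$ for all $t$.
Section \ref{sec:misc} recalls why this holds.

\subsection{Data Subsampling}

Let each minibatch $\mathcal S_k$ consist of $S$ indices drawn uniformly from $[n]$ with replacement.
The minibatches, the Brownian motion and the initial state are independent.
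With $\Delta_k=B_{(k+1)h}-B_{kh}$, SMLD is the recursion $\vartheta_{k+1}=F_k(\vartheta_k)$, where
\begin{equation}
\label{eq:smld}
F_k(x)=x-hg_k(x)+\sigma(x)\Delta_k,\qquad
g_k(x)=\frac1S\sum_{i\in\mathcal S_k}V_i(x)+\frac1nV_0(x).
\end{equation}
This is equation (7) of \cite{BB}, with Gaussian innovations $Z_k=\Delta_k/\sqrt h$.
We write $\rho_k$ for the law of $\vartheta_k$.

\section{Accuracy of SMLD}
\label{sec:results}

\subsection{Error Analysis}

The following conditions are those of \cite{BB}.
Each is required for all $x,x'\in\R^d$, with positive constants $\alpha,L,m$.

\begin{assumption}[Modified Self-Concordance]
\label{as:sc}
$\|\sqrt{A(x)}-\sqrt{A(x')}\|_{HS}\leq\sqrt\alpha\,\|x-x'\|$.
\end{assumption}

\begin{assumption}[Relative Smoothness]
\label{as:lip}
$\|V_i(x)-V_i(x')\|\leq L\|x-x'\|$ for $0\leq i\leq n$.
\end{assumption}

\begin{assumption}[Relative Strong Convexity]
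\label{as:mon}
The quantity $\langle V_i(x)-V_i(x'),x-x'\rangle$ is at least $m\|x-x'\|^2$ for $i\in[n]$, and is nonnegative for $i=0$.
\end{assumption}

It follows that $m\leq L$, that $b$ is $2L$-Lipschitz, and that $\langle b(x)-b(x'),x-x'\rangle\geq m\|x-x'\|^2$.
The stochastic gradient satisfies
\begin{equation}
\label{eq:grad}
\E g_k(x)=b(x),\qquad \|g_k(x)-g_k(x')\|_{L^2}\leq2L\|x-x'\|.
\end{equation}
The map $x\mapsto x-tb(x)$ is a contraction for small $t>0$, so $b$ has a unique zero $\vartheta^*=\nabla\phi(\theta^*)$, where $\theta^*$ is the posterior mode.
We measure the two sources of noise at this point by
\[
\tau=\|g_0(\vartheta^*)\|_{L^2},\qquad a_*=\|\sqrt{A(\vartheta^*)}\|_{HS}.
\]
Our only restriction on $n$ and $\epsilon$ is
\begin{equation}
\label{eq:step}
4L^2n\epsilon+\frac{2\alpha}{n}\leq\frac m4 .
\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:mirror} and \ref{as:sc}--\ref{as:mon} hold, and let $\rho_0,\nu\in\mathcal P_2$.
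For $Y\sim\nu$ independent of the minibatches, put $\gamma=\|g_0(Y)\|_{L^2}$ and $a=\|\sqrt{A(Y)}\|_{L^2}$.
Under \eqref{eq:step}, for every $k\geq0$,
\begin{equation}
\label{eq:main}
W_2(\rho_k,\nu)\leq e^{-knm\epsilon/2}\,W_2(\rho_0,\nu)+4\gamma\sqrt{\frac{n\epsilon}{m}}+\frac{5La}{m}\sqrt\epsilon .
\end{equation}
In particular, suppose that $\|\vartheta^*\|$, $\E\|Y\|^2$ and $\tau$ are $O(1)$, and that $\epsilon=O(n^{-(1+\delta)})$ with $\delta>0$.
Then, for all large $n$ and every $k\geq0$,
\begin{equation}
\label{eq:order}
W_2(\rho_k,\nu)\leq e^{-knm\epsilon/2}\,W_2(\rho_0,\nu)+O(\sqrt{n\epsilon}).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof1}.

\begin{remark}
Bound \eqref{eq:order} is Theorem 4.4 \cite{BB}, with $knm\epsilon/2$ in place of $knm\epsilon/4$ in the exponent.
The condition $\tau=O(1)$ is not displayed in that statement.
It enters at the end of the proof there, where $n^{-1}\sum_{i=1}^n\|V_i(\vartheta^*)\|^2$, an upper bound for $S\tau^2$, is taken to be $O(1)$.
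By \eqref{eq:lower}, the condition cannot be dropped from \eqref{eq:order}.
The explicit bound \eqref{eq:main} holds without it.
\end{remark}

The next result is independent of Theorem \ref{thm:main} and uses no diffusion.

\begin{proposition}
\label{prop:point}
Under Assumptions \ref{as:mirror} and \ref{as:sc}--\ref{as:mon} and condition \eqref{eq:step}, we have $\int\|x-\vartheta^*\|^2\,d\nu(x)\leq3a_*^2/(nm)$.
For every $\rho_0\in\mathcal P_2$ and $k\geq0$,
\[
W_2(\rho_k,\nu)\leq e^{-knm\epsilon/2}\,W_2(\rho_0,\nu)+\tau\sqrt{\frac{2n\epsilon}{m}}+\frac{6a_*}{\sqrt{nm}} .
\]
\end{proposition}

The proof is in Section \ref{sec:misc}.
The first assertion shows that the moment hypotheses on $\nu$ in Theorem \ref{thm:main} are redundant.
The second gives \eqref{eq:order} again whenever $\epsilon\geq n^{-2}$, because then $n^{-1/2}\leq\sqrt{n\epsilon}$.
This range includes the step sizes $\epsilon=S/n^{1+\delta}$, $\delta\in(0,1)$, used in \cite{BB}.

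\subsection{Stationary Variance}

The post-processing step of \cite{BB} recovers the curvature of $f$ from the stationary covariance of the chain.
Its justification uses one more derivative.

\begin{assumption}
\label{as:smooth}
Each $V_i$, $0\leq i\leq n$, is of class $C^2$, with $\|D^2V_i\|\leq L$.
\end{assumption}

Let $H=\nabla^2f(\theta^*)$ and $J=\nabla^2\phi(\theta^*)$, so that $DV(\vartheta^*)=HJ^{-1}$.
Define the total noise covariance
\[
\Gamma=\frac{\epsilon n^2}{2}\,\V[g_0(\vartheta^*)]+A(\vartheta^*).
\]

\begin{theorem}
\label{thm:cov}
Let Assumptions \ref{as:mirror}, \ref{as:sc}--\ref{as:mon} and \ref{as:smooth} and condition \eqref{eq:step} hold.
Suppose that $\|\vartheta^*\|=O(1)$ and $\E\|g_0(\vartheta^*)\|^4=O(\tau^2)$.
Then SMLD has a unique invariant law in $\mathcal P_2$, and its covariance $\Sigma$ satisfies
\[
\|HJ^{-1}\Sigma+\Sigma J^{-1}H-2\Gamma\|=O\Big(\sqrt{n\epsilon+1/n}\Big)\,\|\Gamma\| .
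\]
For $\epsilon=O(n^{-(1+\delta)})$ with $\delta\in(0,1)$, the relative error is therefore $O(n^{-\delta/2})$.
\end{theorem}

The proof is in Section \ref{sec:proof2}.

\begin{remark}
This is the conclusion of Theorem 4.6 \cite{BB}, with the conditions on the noise made explicit.
The fourth-moment condition holds if the $V_i(\vartheta^*)$ are uniformly bounded.
It also holds if the fourth moment is bounded and $\tau$ is bounded away from zero, as the proof in \cite{BB} tacitly assumes.
That theorem is stated for gradients with additional Monte Carlo noise, although its proof writes out only the minibatch noise.
Our proofs apply to any i.i.d.\ random fields $g_k$, independent of $B$ and the initial state, that satisfy \eqref{eq:grad} and have $\tau<\infty$.
They cover Monte Carlo gradients that meet these conditions, after enlarging $L$ if necessary.
\end{remark}

\section{Discussion}
\label{sec:discussion}

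On the time scale $h=n\epsilon$, SMLD is a contractive Euler scheme whose Lipschitz constants are bounded in $n$.
The error $\sqrt{n\epsilon}$ is the usual strong error $\sqrt h$ of such a scheme.
Subsampling adds a centered term of size $h$ to each step, so it needs no separate analysis.

Two limitations of \cite{BB} remain.
First, the gradients must be unbiased, which excludes an inner Markov chain run for finite time.
Second, for barriers such as $-\log\det$, the dual domain is a proper convex set and the algorithm needs a rule for steps that leave it.
One may extend the coefficients by continuity and project each iterate onto the closure of the domain.
Projection does not increase the distance to a point of that closure.
Hence the proof of \eqref{eq:main} applies unchanged to the projected chain, provided that \eqref{eq:sde} has a strong solution with all marginals equal to $\nu$.
We have not verified this last condition for general barriers.

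\appendix

\section{Proofs}

Let $\mathcal F_0$ be generated by the initial variables, which are always independent of $B$ and the minibatches.
Let $\mathcal F_k$ be generated by $\mathcal F_0$, $(B_t)_{t\leq kh}$ and $g_0,\ldots,g_{k-1}$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.
The random map $F_k$ is independent of $\mathcal F_k$.
The \emph{residual} of an adapted sequence $(X_k)$ is
\[
e_k=X_{k+1}-F_k(X_k).
\]

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof1}

Couple $\vartheta_0\sim\rho_0$ and $Y_0\sim\nu$ optimally, let $Y$ solve \eqref{eq:sde}, and take $X_k=Y_{kh}$.
Every $Y_t$ has law $\nu$.
Hence $\|\sigma(Y_t)\|_{L^2}=a\sqrt{2/n}$, $\|g_k(X_k)\|_{L^2}=\gamma$ and, by Jensen's inequality, $\|b(Y_t)\|_{L^2}\leq\gamma$.
For $t\in I_k=[kh,(k+1)h]$, the triangle inequality and It\^o's isometry applied to \eqref{eq:sde} give
\[
\|Y_t-X_k\|_{L^2}\leq\eta:=h\gamma+a\sqrt{2\epsilon}.
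\]
Subtracting \eqref{eq:smld} from \eqref{eq:sde}, we find the residual
\[
e_k=\int_{I_k}\{g_k(X_k)-b(Y_t)\}\,dt+\int_{I_k}\{\sigma(Y_t)-\sigma(X_k)\}\,dB_t .
\]
Under $\E_k$, the stochastic integral vanishes and $g_k(X_k)$ becomes $b(X_k)$.
The maps $b$ and $\sigma$ have Lipschitz constants $2L$ and $\sqrt{2\alpha/n}\leq\sqrt m/2$, so
\[
\|\E_ke_k\|_{L^2}\leq2Lh\eta,\qquad \|e_k\|_{L^2}\leq2h\gamma+\tfrac12\sqrt{mh}\,\eta .
\]
Since $X_k\sim\nu$, Lemma \ref{lem:track} below yields
\[
W_2(\rho_k,\nu)\leq e^{-kmh/2}\,W_2(\rho_0,\nu)+\sqrt2\,\Big\{2\gamma\sqrt{h/m}+\Big(\frac{2L}m+\frac12\Big)\eta\Big\}.
\]
This implies \eqref{eq:main}, because $2L/m+1/2\leq5L/(2m)$, condition \eqref{eq:step} gives $Lh/m\leq\frac14\sqrt{h/m}$, and $\sqrt2\,(2+5/8)<4$.

Under the hypotheses of \eqref{eq:order}, condition \eqref{eq:step} holds for large $n$, and $a_*=O(1)$ by continuity of $A$.
Then $\gamma\leq\tau+2L\|Y_0-\vartheta^*\|_{L^2}$ and $a\leq a_*+\sqrt\alpha\,\|Y_0-\vartheta^*\|_{L^2}$ are $O(1)$, and \eqref{eq:order} follows. \qed

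\subsection{Supporting Result for Theorem \ref{thm:main}}
\label{sec:support}

\begin{lemma}[Tracking an approximate solution]
\label{lem:track}
Let Assumptions \ref{as:sc}--\ref{as:mon} and condition \eqref{eq:step} hold, and let $\rho_0\in\mathcal P_2$.
Let $(X_k)$ be adapted and square integrable, with $\|\E_ke_k\|_{L^2}\leq p$ and $\|e_k\|_{L^2}\leq q$ for all $k$.
Then
\[
\|\vartheta_k-X_k\|_{L^2}\leq e^{-kmh/2}\,\|\vartheta_0-X_0\|_{L^2}+\sqrt2\,\Big(\frac p{mh}+\frac q{\sqrt{mh}}\Big).
\]
\end{lemma}

\begin{proof}
Put $D_k=\vartheta_k-X_k$ and $u_k=\|D_k\|_{L^2}$.
Then $D_{k+1}=D_k+U_k-e_k$, where
\[
U_k=-h\{g_k(\vartheta_k)-g_k(X_k)\}+\{\sigma(\vartheta_k)-\sigma(X_k)\}\Delta_k .
\]
The increment $\Delta_k$ is centered and independent of $(\mathcal F_k,g_k)$.
By strong monotonicity of $b$, \eqref{eq:grad}, Assumption \ref{as:sc} and \eqref{eq:step},
\[
\E\langle D_k,U_k\rangle\leq-mh\,u_k^2,\qquad
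\|U_k\|_{L^2}^2\leq\Big(4L^2h^2+\frac{2\alpha h}n\Big)u_k^2\leq\frac{mh}4u_k^2 .
\]
Also $|\E\langle D_k,e_k\rangle|=|\E\langle D_k,\E_ke_k\rangle|\leq pu_k$.
Expanding the square and using $\|U_k-e_k\|^2\leq2\|U_k\|^2+2\|e_k\|^2$, we get
\[
u_{k+1}^2\leq\Big(1-\frac32mh\Big)u_k^2+2pu_k+2q^2\leq(1-mh)u_k^2+\frac{2p^2}{mh}+2q^2 .
\]
By \eqref{eq:step}, $mh<1$.
Iterating gives $u_k^2\leq e^{-kmh}u_0^2+2p^2/(mh)^2+2q^2/(mh)$, and we take square roots.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}
\label{sec:proof2}

Take for $(X_k)$ a second SMLD chain, so that $p=q=0$.
Lemma \ref{lem:track} shows that the transition kernel is a strict contraction of the complete space $(\mathcal P_2,W_2)$.
It therefore has a unique fixed point $\pi^{\rm S}$, as in the Euclidean case \cite{BDM,PW}.
We compare $\pi^{\rm S}$ with the stationary law of the linearized recursion, a classical device in stochastic approximation \cite{PJ,MHB}.

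\medskip
\noindent{\bf The linear chain.}
Translate so that $\vartheta^*=0$, and set
\[
M=Db(0)=HJ^{-1}/n,\qquad w_k=F_k(0),\qquad r^2=h+\frac1n,\qquad s^2=h\tau^2+\frac{2a_*^2}n=\frac2n\Tr\Gamma .
\]
Both $r$ and $a_*$ are $O(1)$.
The $w_k$ are i.i.d.\ and centered, with $\V[w_k]=2\epsilon\Gamma$ and $\E\|w_k\|^2=hs^2$.
The fourth-moment hypothesis gives
\[
\E\|w_k\|^4\leq8h^4\,\E\|g_0(0)\|^4+24(2\epsilon a_*^2)^2=O(h^2r^2s^2).
\]
Since $\|M\|\leq2L$ and $\langle Mv,v\rangle\geq m\|v\|^2$, we have $\|I-hM\|^2\leq1-2mh+4L^2h^2\leq1-mh$.
Include independent copies $w_{-1},w_{-2},\ldots$ among the initial variables, and define the stationary sequence
\[
X_k=\sum_{j\geq0}(I-hM)^jw_{k-1-j},\qquad\text{so that}\qquad X_{k+1}=(I-hM)X_k+w_k .
\]
For independent centered vectors $\xi_j$, second moments add, and expanding the fourth power gives $\E\|\sum_j\xi_j\|^4\leq3(\sum_j\|\xi_j\|_{L^4}^2)^2$.
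Hence
\[
\|X_k\|_{L^2}^2\leq s^2/m,\qquad \|X_k\|_{L^4}^2=O(rs).
\]
By stationarity, $\Sigma_0=\V[X_0]$ satisfies $\Sigma_0=(I-hM)\Sigma_0(I-hM)^\top+2\epsilon\Gamma$, that is,
\begin{equation}
\label{eq:lyap}
n(M\Sigma_0+\Sigma_0M^\top)-2\Gamma=nh\,M\Sigma_0M^\top=O(nr^2s^2).
\end{equation}

\medskip
\noindent{\bf Comparison with SMLD.}
The residual of the linear chain is
\[
e_k=h\{g_k(X_k)-g_k(0)-MX_k\}-\{\sigma(X_k)-\sigma(0)\}\Delta_k .
\]
Its conditional mean is $h\{b(X_k)-MX_k\}$, which has norm at most $hL\|X_k\|^2$ by Taylor's theorem.
Together with the Lipschitz bounds, this gives
\[
\|\E_ke_k\|_{L^2}=O(hrs),\qquad
\|e_k\|_{L^2}\leq\big(4Lh+\sqrt{2\alpha h/n}\big)\|X_k\|_{L^2}=O(\sqrt h\,rs).
\]
Apply Lemma \ref{lem:track} with $\vartheta_0\sim\pi^{\rm S}$ and let $k\to\infty$.
The $W_2$ distance $W$ between $\pi^{\rm S}$ and the law of $X_0$ is then $O(rs)$.
Centering an optimal coupling and using the Cauchy--Schwarz inequality, we obtain
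\[
\|\Sigma-\Sigma_0\|\leq W(W+2\|X_0\|_{L^2})=O(rs^2).
\]
Replacing $\Sigma_0$ by $\Sigma$ on the left of \eqref{eq:lyap} thus leaves an error $O(nrs^2)$.
Finally, $ns^2=2\Tr\Gamma\leq2d\|\Gamma\|$. \qed

\subsection{Miscellaneous Proofs}
\label{sec:misc}

Let $v$ be a smooth, compactly supported vector field on $\R^d$.
Then $e^{-f}\,(v\circ\nabla\phi)$ is a $C^1$ field with compact support in $\Theta$, so its divergence integrates to zero.
By the chain rule, this says
\begin{equation}
\label{eq:ibp}
\int\langle V,v\rangle\,d\nu=\int\Tr(A\,Dv)\,d\nu .
\end{equation}

\medskip
\noindent{\bf Invariance of the posterior.}
Consider a diffusion on $\R^d$ with globally Lipschitz coefficients and generator $\mathcal L$.
Echeverr\'ia's criterion states that a probability measure $\mu$ is invariant if $\int\mathcal L\psi\,d\mu=0$ for all $\psi\in C_c^\infty(\R^d)$ (Theorem 4.9.17 \cite{EK}, together with uniqueness in law).
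For \eqref{eq:sde}, we have $n\mathcal L\psi=\Tr(A\nabla^2\psi)-\langle V,\nabla\psi\rangle$.
The criterion for $\nu$ is therefore \eqref{eq:ibp} with $v=\nabla\psi$.

\begin{proof}[Proof of Proposition \ref{prop:point}]
Translate so that $\vartheta^*=0$.
The first assertion is the mirror version of a familiar bound for strongly log-concave laws \cite{DM}.
Choose a smooth, nonincreasing, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, and put $\chi_R(x)=\chi(\|x\|^2/R)$.
The field $v(x)=\chi_R(x)x$ has a symmetric Jacobian with $Dv\preceq\chi_RI$.
By \eqref{eq:ibp} and Assumptions \ref{as:sc} and \ref{as:mon},
\[
nm\int\chi_R\|x\|^2\,d\nu\leq\int\chi_R\Tr A\,d\nu\leq2a_*^2+2\alpha\int\chi_R\|x\|^2\,d\nu .
\]
Since $2\alpha\leq nm/4$, letting $R\to\infty$ gives $c^2:=\int\|x\|^2\,d\nu\leq3a_*^2/(nm)$.

Now apply Lemma \ref{lem:track} to $X_k=0$.
Its residual $hg_k(0)-\sigma(0)\Delta_k$ allows $p=0$ and $q=h\tau+a_*\sqrt{2\epsilon}$, so
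\[
\|\vartheta_k\|_{L^2}\leq e^{-kmh/2}\,\|\vartheta_0\|_{L^2}+\tau\sqrt{2h/m}+\frac{2a_*}{\sqrt{nm}} .
\]
The triangle inequality gives $W_2(\rho_k,\nu)\leq\|\vartheta_k\|_{L^2}+c$ and $\|\vartheta_0\|_{L^2}\leq W_2(\rho_0,\nu)+c$.
The second assertion follows because $2+2\sqrt3<6$.
\end{proof}

\end{document}
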